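# The Minimax Regret of Top-$K$ Ranking with Linear Gaussian Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is shown $n$ arms per round, each with $J$ noisy linear evaluations of its reward, and collects the rewards of $K$ of them. Garcelon et al. (2021) proposed a greedy algorithm, ESAG, whose regret bound in *estimated* rewards is $\widetilde O(\sqrt T)$ and improves with $n$. For Gaussian noise, we determine the minimax regret in *true* rewards for all $J$, $T$ and $K\le n/2$, up to logarithmic factors and the cost of one round. With many evaluators it is not monotone in $n$. It falls to $T^{1/3}$ at $n=T^{1/3}$, then rises along a curved exponent back to $\sqrt T$ at $n=T^{2/3}$. Learners that ignore the observed rewards have minimax regret $\sqrt{KJT}$ for every $n$, and the worst-case regret of ESAG grows with $n$.

## 1 INTRODUCTION

Suppose a moderation team can review $K$ of the $n$ posts reported each hour, and that $J$ classifiers of unknown quality score every post. A longer queue supplies more scores from which to learn how to combine the classifiers. It also contains more of the rare harmful posts that a well-informed team would catch. Does it make learning cheaper or more expensive?

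Garcelon et al. (2021) modelled this task as a bandit problem. For linear evaluators, their algorithm ESAG ranks arms along the average of all past evaluation vectors and never uses a reward. The leading term of its regret bound is proportional to $\sqrt{T/n}$, which suggests that more arms always help and that rewards are unnecessary. However, that bound has an instance-dependent coefficient and is measured in the oracle's reward estimates.

In this paper we prove matching lower and upper bounds for the true rewards. As an illustration, let $K,J=T^{o(1)}$, $J\ge\ln^3(100nT)$ and $n=T^a$ with $a>0$. The worst-case regret is then $T^{\rho+o(1)}$, with $\rho$ as follows.

| | $a\le\frac13$ | $\frac13\le a\le\frac23$ | $a\ge\frac23$ |
|---|---|---|---|
| Best learner | $\frac{1-a}2$ | $\sqrt{2a(1-a)}-\frac{1-a}2$ | $\frac12$ |
| Best learner that ignores rewards | $\frac12$ | $\frac12$ | $\frac12$ |
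| ESAG (lower bound) | $\frac{1+a}2$ | $\frac{1+a}2$ | $\min\{1,\frac{1+a}2\}$ |

For example, with $\sqrt T$ arms per round the minimax exponent is $\frac1{\sqrt2}-\frac14\approx0.457$. The rise after $a=1/3$ comes from valuable arms that are too rare to be met by chance and too faint to be detected among the evaluations, yet are often caught by the oracle.

## 2 PRELIMINARIES

At each round $t\le T$, the learner sees a vector $\phi_{i,t}\in\mathbb R^J$ for each of $n$ new arms. It selects a set $\mathcal A_t$ of $K$ arms and observes their rewards only.

**Assumption 1.** The rewards $r_{i,t}$ are i.i.d. from an unknown law $\nu$ on $[0,1]$.

**Assumption 2.** We have $\phi_{i,t}=\alpha r_{i,t}+\xi_{i,t}$ for an unknown $\alpha\in\mathbb R^J$. The $\xi_{i,t}$ are i.i.d. $\mathcal N(0,I_J)$ and independent of the rewards.

This is the linear setting of Garcelon et al. with Gaussian noise, after dividing each evaluation by its known standard deviation. We assume no bound on $\alpha$.

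Write $\alpha=\lambda u$ with $\lambda\ge0$ and $\|u\|=1$. Their oracle selects the set $\mathcal A_t^+$ of the $K$ arms with largest $\langle u,\phi_{i,t}\rangle$. By the monotone likelihood ratio property, $\mathbb E[r\mid\phi]$ is nondecreasing in $\langle u,\phi\rangle$. The oracle is therefore optimal among all rules that know $(\alpha,\nu)$. We study

$$R_T=\mathbb E\sum_{t=1}^T\Big(\sum_{i\in\mathcal A_t^+}r_{i,t}-\sum_{i\in\mathcal A_t}r_{i,t}\Big),\qquad R_T^\star=\inf_{\text{learners}}\ \sup_{\alpha,\nu}R_T .$$

We assume $K\le n/2$ and $J\le KT$. For $J>KT$, padding with useless evaluators and applying Thm. 1 shows that $R_T^\star$ is $KT$ up to logarithms. Set

$$M=\frac nK,\qquad \tau=\frac{KT}J,\qquad N=\frac{nT}J=M\tau,\qquad L=\ln(100nT),\qquad B=4\sqrt L .$$

The letters $c,C$ denote positive universal constants that may change between uses. We write $x\lesssim y$ for $x\le CL^Cy$, and $x\asymp y$ if also $y\lesssim x$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Finally, $\xi\sim\mathcal N(0,I_J)$ and $\psi(s)=\min\{1,\max\{s,0\}\}$.

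## 3 RELATED WORK

The closest work is Garcelon et al. (2021). Their App. E considers true rewards, under the name *absolute regret*, and bounds it for an $\varepsilon$-greedy algorithm in terms of the smallest realized gap between oracle scores. Their lower bound shows that the truly best arms cannot always be found, and does not concern regret against the oracle. We know of no earlier determination of $R_T^\star$.

The problem can also be treated as a contextual bandit in two ways. **1)** For $K=1$, expert algorithms have regret $\widetilde O(\sqrt{nT\ln|\Pi|})$ against a finite policy class $\Pi$ (Beygelzimer et al., 2011). This does not exploit what the rejected arms reveal about $\alpha$. **2)** For Gaussian contexts observed with noise, Yun et al. (2017) obtain $\widetilde O(T^{2/3})$ regret. Park and Faradonbeh (2022) obtain an instance-dependent bound that is polylogarithmic in $T$ and linear in $n$. In these Gaussian models the conditional mean reward is linear in the observation, which excludes our hard instances. Those instances are closer to active search for a rare class (Garnett et al., 2012).

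Our rate contains the detection boundary for sparse normal mixtures of Ingster (1997) and Donoho and Jin (2004), and we use the latter's most informative threshold. Verzelen and Arias-Castro (2017) study related tests in high dimension.

Our estimators rest on the identity of Stein (1981). Its use for finding a non-Gaussian direction is due to Blanchard et al. (2006), and weights that vanish on a boundary appear in Hyvärinen (2007). The lower bound borrows two devices from adaptive data analysis: controlling selection bias by mutual information (Russo and Zou, 2016), and taking a union bound over short transcripts (Dwork et al., 2015).

## 4 MINIMAX REGRET

### 4.1 The Lower Bound

Consider rare arms of reward 1 whose evaluations are shifted by $yu$, among arms of reward 0. Define $z\ge0$ and $\theta$ by $\bar\Phi(z)=\mathbb P(\|\xi\|>\theta)=1/M$, and set

$$q(y)=\bar\Phi(z-y),\qquad q_J(y)=\mathbb P(\|yu+\xi\|>\theta).$$

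Roughly, the oracle catches such an arm with probability $q(y)$. A learner with no information on $u$ catches it with probability at most $q_J(y)$. With $b_*=\sqrt{2\ln N}$, let

$$D(y)=\begin{cases}\sqrt N\,e^{-y^2/2},& y\le b_*/2,\\ e^{(b_*-y)_+^2/2},& y>b_*/2.\end{cases}$$

This is the Ingster–Donoho–Jin boundary: about $D(y)$ observations shifted by $y$ can hide among $N$ standard normal ones. Finally, let

$$\Gamma=\sup_{y\ge0}\ q(y)\min\Big\{\frac1{q_J(y)},\,D(y)\Big\}.$$

**Theorem 1.** Under Asm. 1 and 2, even when $\nu$ is a known Bernoulli law,

$$R_T^\star\gtrsim K\sqrt{JT/n}+J\,\Gamma .$$

The first term comes from common rewards and weak evaluators. To read the second, note that learning $u$ from rewards takes about $J$ valuable arms, and about $J/q_J(y)$ go by before that many are caught. Learning $u$ from the evaluations alone requires about $JD(y)$ of them in the stream. Below both counts the learner stays uninformed, while the oracle collects a fraction $q(y)$.

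### 4.2 The Stein-ESAG Algorithm

ESAG relies on $\mathbb E[\phi]$ being parallel to $\alpha$. By Stein's identity, every bounded Lipschitz $h\ge0$ gives such a vector:

$$\mathbb E[h(\phi)\phi-\nabla h(\phi)]=\alpha\,\mathbb E[r\,h(\phi)].$$

An $h$ supported in a tail discards most worthless arms. An $h$ that vanishes on rejected arms removes the selection bias described by Garcelon et al. (App. B). For a unit vector $v$ and a level $b$, put

$$g_{v,b}(x)=h(x)x-\nabla h(x),\qquad h(x)=\psi\big(B(\langle v,x\rangle-b)\big).$$

A *statistic* is a sum $\widehat\alpha$ of vectors over certain past arms, called *active*, together with their number $k$. We use three kinds.

- **Mean statistic.** Every arm is active and contributes $\phi$.
- **Tail statistics.** There is one for each $v$ in a minimal $(1/B)$-net of the unit sphere and each $b\in B^{-1}\mathbb Z\cap[0,b_*]$. An arm is active if $\langle v,\phi\rangle>b$, and it contributes $g_{v,b}(\phi)$.
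- **Reward statistics.** There is one for each $\varrho\in[0,1]$. An arm is active if it was selected and $r\ge\varrho$. An arm of round $t$ contributes $g_{v_t,\Theta_t}(\phi)$ if that round used the linear score below, and $\phi$ otherwise.

The *significance* of a statistic is $Z=\|\widehat\alpha\|/\mathrm{rad}(k)$, where $\mathrm{rad}(k)=C_0L^2\sqrt{J(k+J)}$ and $C_0$ is a large universal constant.

> **Algorithm 1: Stein-ESAG.** For $t=1,\dots,T$:
> 1. Take a statistic of largest significance $Z$, computed from rounds $1,\dots,t-1$.
> 2. If $Z\ge2B$, use the linear score $\langle v_t,\phi\rangle$ with $v_t=\widehat\alpha/\|\widehat\alpha\|$. Otherwise use the norm score $\|\phi\|$.
> 3. Select the $K$ arms of highest score and observe their rewards. Record the highest rejected score $\Theta_t$.

**Theorem 2.** Under Asm. 1 and 2, for every $\alpha$ and $\nu$, Alg. 1 satisfies

$$R_T\lesssim K+K\sqrt{JT/n}+J\,\Gamma .$$

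Taking $y=z$ shows that $\Gamma\ge1/2$. The extra $K$ is therefore absorbed whenever $K\le J$ or $n\le JT$.

### 4.3 Dependence on the Number of Arms

**Theorem 3.** (a) If $J\ge L^3$, then $K+R_T^\star\asymp K+J\Psi$, where

$$\Psi=\begin{cases}\sqrt{\tau/M},& M\le\tau^{1/3},\\ \sqrt{M/\tau}\,\exp\sqrt{2\ln M\,\ln(\tau/M)},&\tau^{1/3}\le M\le\tau^{2/3},\\ \sqrt\tau,& M\ge\tau^{2/3}.\end{cases}$$

(b) For fixed $J$, we have $K+R_T^\star\asymp K+K\sqrt{T/n}$, with constants that may depend on $J$.

With few evaluators, reviewing outliers finds rare arms almost as well as the oracle does. Polylogarithmically many evaluators already make this no better than random selection. From then on, arms beyond $K\tau^{1/3}$ help the oracle more than the learner, until the regret saturates at $\sqrt{KJT}$.

## 5 REWARD-FREE CASE

Call a learner *reward-free* if it never uses the observed rewards, and let $R_T^{\rm rf}$ be the minimax regret among such learners. ESAG is one of them: in our normalization it ranks by the inner product with the sum of all past evaluation vectors.

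**Theorem 4.** Under Asm. 1 and 2,

$$\sqrt{KJT}\lesssim R_T^{\rm rf}\lesssim K+\sqrt{KJT},\qquad \sup_{\alpha,\nu}R_T(\mathrm{ESAG})\gtrsim\min\{KT,\sqrt{nJT}\}.$$

So in the worst case, the polynomial gain from more arms is available only to learners that use rewards. When $M\le\tau^{1/3}$, ESAG is suboptimal by a factor of at least $n/K$, up to logarithms. When $M\ge\tau$, its regret is nearly linear.

## 6 DISCUSSION

The minimax regret in this model is governed by how many valuable arms can pass unnoticed before either the rewards or the evaluations reveal the direction of $\alpha$.

**Extensions.** We leave three questions open.

- *Computation.* There are exponentially many tail statistics in $J$. Without them, Alg. 1 runs in polynomial time and App. C gives Thm. 2 with $\sup_y q(y)/q_J(y)$ in place of $\Gamma$. This is still optimal for $M\le\tau^{1/3}$ and for fixed $J$. We do not know whether the other rates can be reached efficiently.
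- *Other noise laws.* The lower bounds apply to the sub-Gaussian class of Garcelon et al., which contains our instances. The upper bounds use Gaussianity.
- *Other regimes.* We have not treated $K>n/2$, or coefficients $\alpha_j$ of known sign.

# Appendix

## A GAUSSIAN TOOLS

We use the standard bounds

$$\varphi(x)\le(1+x_+)\bar\Phi(x)\quad(x\in\mathbb R),\qquad \bar\Phi(x)\le\tfrac12e^{-x^2/2}\le2\varphi(x)\quad(x\ge0).\tag{1}$$

Together with $L\ge5$, they give

$$\bar\Phi(B)\le e^{-8L},\qquad z\le\sqrt{2\ln M}\le b_*\le\sqrt{2L}\le B/2,\qquad 1/M\le e^{-z^2/2}\le2B/M.$$

Differentiating in $b$ shows that

$$D(y)=\min_{0\le b\le b_*}\sqrt N\exp\big(-b^2/4+(b-y)_+^2/2\big),\tag{2}$$

with minimizer $b=\min\{2y,b_*\}$. Thus $D$ is nonincreasing and $1\le D\le\sqrt N$. Taking $b=z$ gives

$$q(y)D(y)\le\sqrt{2B\tau}.\tag{3}$$

Throughout, $w$ denotes a uniform unit vector unless it is fixed explicitly.

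**Lemma 1.** Let $h:\mathbb R^J\to[0,1]$ be measurable and $F(x)=\mathbb E\,h(x+\xi)$. Then $\ln\max\{F,\bar\Phi(B)\}$ is $2B$-Lipschitz. In particular, shifting the mean by at most $1/B$ changes any probability exceeding $e^2\bar\Phi(B)$ by a factor of at most $e^2$.

*Proof.* Unless $F$ is identically 0 or 1, the Neyman–Pearson lemma shows that $\bar\Phi^{-1}\circ F$ is 1-Lipschitz. By (1), $s\mapsto\ln\bar\Phi(\min\{s,B\})$ is $2B$-Lipschitz. ∎

**Lemma 2.** With $F$ as above, $\mathbb E_wF(yw)\le q_J(y)(1+MF(0))$. If $F(0)=1/M$, then $\mathbb E_wF(yw)\le q_J(y)$.

*Proof.* The likelihood ratio of $yw+\xi$ to $\xi$ is $\bar\ell(x)=\mathbb E_we^{y\langle w,x\rangle-y^2/2}$, a nondecreasing function of $\|x\|$. The second claim is thus the Neyman–Pearson lemma. For the first, write $\mathbb E_wF(yw)=\mathbb E[h(\xi)\bar\ell(\xi)]$. The region $\|\xi\|>\theta$ contributes at most $q_J(y)$. On its complement, $\bar\ell\le Mq_J(y)$ by monotonicity. ∎

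The variable $\|x+\xi\|$ is stochastically increasing in $\|x\|$. Hence $q_J$ is nondecreasing and $q_J\ge1/M$. Also $q_J\le q$ by Neyman–Pearson.

The sphere has an $\epsilon$-net of size at most $(1+2/\epsilon)^J$, and every $\kappa$-Lipschitz $f$ on it satisfies

$$\mathbb E\,e^{s(f(w)-\mathbb Ef(w))}\le e^{Cs^2\kappa^2/J}\qquad(s\in\mathbb R)\tag{4}$$

(Vershynin, 2018, Cor. 4.2.13 and Thm. 5.1.4). Finally, for a binomial $H$ and an integer $k\ge1$,

$$\mathbb E\min\{k,H\}\ge k\,\mathbb E\big[1-(1-1/k)^H\big]\ge k\big(1-e^{-\mathbb EH/k}\big)\ge(1-e^{-1})\min\{k,\mathbb EH\}.\tag{5}$$

## B LOWER BOUND (Proof of Thm. 1)

Draw $u$ uniformly from the sphere. Take $\alpha=yu$ and $\nu=\mathrm{Ber}(p)$, where $0<y\le B/2$ and $p\le1/2$. We bound the regret averaged over $u$, so the learner may be taken deterministic.

Let $\boldsymbol\phi$ be the array of all $nT$ evaluation vectors and $\mathcal S$ the set of the $KT$ selected arms. Put $\ell(s)=e^{ys-y^2/2}$, $\delta=1/(400B)$ and

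$$U=\frac1{KT}\#\{a\in\mathcal S:\langle u,\phi_a\rangle>\delta\}.$$

### B.1 From Information to Regret

**Lemma 3.** If $\mathbb EU\le0.6$ and $p\ell(z)\le1$, the average regret is at least $cKT\,y\,p\ell(z)/B$.

*Proof.* Given $u$, the past and the current evaluations, arm $i$ has mean reward $\pi(X_{i,t})$. Here $X_{i,t}=\langle u,\phi_{i,t}\rangle$ and $\pi=p\ell/(1-p+p\ell)$. The regret therefore equals

$$\int\pi'(s)\sum_t\mathbb E\Big[\min\big\{K,\#\{i:X_{i,t}>s\}\big\}-\#\{i\in\mathcal A_t:X_{i,t}>s\}\Big]ds .$$

The integrand is nonnegative, so we may keep only $s\in[z+\delta,z+2\delta]$. There, each arm exceeds $s$ with probability at least $e^{-0.01}/M$, by Lemma 1. By (5), the sum over $t$ is at least $(0.62-0.6)KT$. Also $p\ell(s)\le2$, so

$$\pi'(s)=\frac{y(1-p)\,p\ell(s)}{(1-p+p\ell(s))^2}\ge\frac{y\,p\ell(z)}{18}.\qquad∎$$

**Lemma 4.** For any random set $\mathcal S$ of $KT$ arms, $\mathbb EU\le0.51+CL\sqrt{I(u;\boldsymbol\phi,\mathcal S)/J}$, where $I$ is mutual information.

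*Proof.* Let $\mathcal E$ be the event that $\|\sum_{a\in\mathcal I}\phi_a\|\le2BKT$ for every set $\mathcal I$ of at most $KT$ arms. It depends only on $\boldsymbol\phi$. There are at most $e^{LKT}$ such sets. For each, Gaussian concentration gives

$$\Big\|\sum_{a\in\mathcal I}\xi_a\Big\|\le\sqrt{KT}\big(\sqrt J+2\sqrt{LKT}\big)\le BKT$$

except with probability $e^{-2LKT}$. The signal adds at most $yKT$, so $\mathbb P(\mathcal E^c)\le0.01$.

Define $W(v)=\frac1{KT}\sum_{a\in\mathcal S}\psi(\langle v,\phi_a\rangle/\delta)$. Then $U\le W(u)$, and $\mathbb E_wW(w)\le1/2$ by symmetry. Almost everywhere, $\nabla W$ is a sum of $\phi_a$ over a subset of $\mathcal S$, divided by $\delta KT$. So $W$ is $CL$-Lipschitz on $\mathcal E$. The Donsker–Varadhan inequality and (4) give, for all $s>0$,

$$s\,\mathbb E\big[(W(u)-\mathbb E_wW(w))\mathbf 1_{\mathcal E}\big]\le I(u;\boldsymbol\phi,\mathcal S)+Cs^2L^2/J .$$

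Optimizing over $s$ proves the claim. ∎

**The first term.** Take $p=1/2$ and $y=c_0/(L\sqrt N)$. Even if all rewards are revealed, the information about $u$ is at most $nTy^2/2=c_0^2J/(2L^2)$. For small $c_0$ we also have $1/2\le\ell(z)\le2$. Lemmas 3 and 4 then give regret $\gtrsim KT/\sqrt N=K\sqrt{JT/n}$.

### B.2 Rare Rewards

If $z<1$, then $\Gamma\le M<7$, and the first term, which equals $J\sqrt{\tau/M}$, already dominates. So assume $z\ge1$.

The expression defining $\Gamma$ is at least $1/2$ at $y=z$. It is at most $e^2$ for $y\le1/B$, by Lemma 1. For $y\ge z$ it is at most twice its value at $z$, by monotonicity. It therefore suffices to treat $y\in[1/B,z]$.

Fix such a $y$. For small universal constants $c_1$ and then $c_2\le1/2$, set

$$k=\lfloor c_1J/L^3\rfloor,\qquad\eta=c_1c_2/L^4,\qquad p=\frac\eta N\min\{1/q_J(y),D(y)\}.$$

Under the reference law $\mathbb P_0$, let $\boldsymbol\phi$ be pure noise, independent of $u$. The likelihood ratio of $(u,\boldsymbol\phi)$ is

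$$\Lambda=\prod_a\big(1-p+p\ell(\langle u,\phi_a\rangle)\big).$$

**Lemma 5.** Whenever $p\le\eta D(y)/N$, we have $I(u;\boldsymbol\phi)\le\mathbb E\ln\Lambda\le2\eta LJ\le c_1J/L^3$.

*Proof.* The first inequality holds for any reference law under which $\boldsymbol\phi$ is independent of $u$. Each arm contributes $\mathbb E\,\Upsilon(p(\ell(X)-1))$ to $\mathbb E\ln\Lambda$, where $X\sim\mathcal N(0,1)$ and

$$\Upsilon(x)=(1+x)\ln(1+x)-x\le\min\{x^2,\ x\ln(1+x)\}.$$

If $2y\le b_*$, the contribution is at most $p^2e^{y^2}\le\eta^2/N$.

Otherwise, split at $X=b_*$. The part $X\le b_*$ is at most

$$p^2\big(1+e^{y^2}\bar\Phi(2y-b_*)\big)\le2p^2N/D(y)^2\le2\eta^2/N.$$

For $X>b_*$ we have $\ell\ge1$, so that part is at most

$$p\,\mathbb E[\ell\ln\ell;X>b_*]=p\Big(y\varphi(b_*-y)+\frac{y^2}2\bar\Phi(b_*-y)\Big)\le\frac{pL}{D(y)}\le\frac{\eta L}N.$$

Now sum over the $nT=JN$ arms. ∎

Define the *capped learner* by running the given decision rule on altered feedback: once it has been shown $k$ rewards equal to 1, it is shown only zeros. Its feedback $\omega\in\{0,1\}^{KT}$ has at most $k$ ones, so it takes at most $e^{kL}$ values. For this learner,

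$$I(u;\boldsymbol\phi,\mathcal S)\le I(u;\boldsymbol\phi)+kL\le2c_1J/L^2 .$$

Lemma 4 gives $\mathbb EU\le0.55$ when $c_1$ is small.

**Lemma 6.** The number $H$ of arms of true reward 1 selected by the capped learner satisfies $\mathbb P(H>k)\le0.05$.

*Proof.* We have $\mathbb E(\ln\Lambda)_-\le\mathbb E\Lambda^{-1}=1$ and $\mathbb E\ln\Lambda\le k+1$. By Markov's inequality, the event $\mathcal G=\{\ln\Lambda\le200(k+1)\}$ has probability at least $0.99$. We claim that

$$\mathbb E[H\mathbf 1_{\mathcal G}]\le C\,nTp\,q_J(y).\tag{6}$$

The right side is at most $C\eta J\le Cc_2(k+1)$. So (6) and Markov's inequality prove the lemma for small $c_2$.

Fix an arm $a$ of round $t$. Given the other evaluations $\boldsymbol\phi_{-a}$ and a feedback string $\omega$, let $F_a^\omega(x)$ be the probability that the rule selects $a$ when $\phi_a=x+\xi$. Let $\omega_t$ be the feedback shown before round $t$, padded with zeros. The pair $(r_a,\xi_a)$ is independent of $(u,\boldsymbol\phi_{-a},\omega_t)$.

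Let $\Lambda_{-a}$ be $\Lambda$ without the factor of $a$. That factor is at least $1/2$, so $\mathcal G$ implies $\mathcal G_a=\{\Lambda_{-a}\le\bar\Lambda\}$, where $\bar\Lambda=2e^{200(k+1)}$. Hence

$$\mathbb E[H\mathbf 1_{\mathcal G}]\le p\sum_a\mathbb E\big[F_a^{\omega_t}(yu)\mathbf 1_{\mathcal G_a}\big].\tag{7}$$

Moreover, $\mathbb E[f\mathbf 1_{\mathcal G_a}]\le\bar\Lambda\,\mathbb E_0f$ for every nonnegative function $f$ of $(u,\boldsymbol\phi_{-a})$.

*Case $k=0$.* Here $\omega_t=0$ and $\bar\Lambda$ is a constant. By Lemma 2, the right side of (7) is at most

$$p\bar\Lambda\, q_J(y)\sum_a\big(1+M\,\mathbb E_0F_a^0(0)\big).$$

The rule selects exactly $KT$ arms, so $\sum_a\mathbb E_0F_a^0(0)=KT$. This gives (6).

*Case $k\ge1$.* Fix $\omega$ and $\boldsymbol\phi_{-a}$. By Lemma 1, $f(v)=\ln\max\{F_a^\omega(yv),\bar\Phi(B)\}$ is $16L$-Lipschitz. By Jensen's inequality and Lemma 2, $e^{\mathbb Ef(w)}\le q_J(y)(2+MF_a^\omega(0))$. By (4), $f(w)\le\mathbb Ef(w)+1$ except with probability $e^{-cJ/L^2}$. A union bound over $\omega$ shows that

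$$F_a^\omega(yu)\le e\,q_J(y)\big(2+MF_a^\omega(0)\big)\quad\text{for all }\omega\text{ with at most }k\text{ ones}\tag{8}$$

fails with $\mathbb P_0$-probability at most $e^{kL-cJ/L^2}$.

Since $J/L^2\ge kL/c_1$, the $\mathbb P$-probability that $\mathcal G_a$ holds and (8) fails is at most

$$2\exp(400k+kL-ckL/c_1)\le e^{-L}\le q_J(y)$$

for small $c_1$. Finally, $(1-p)\sum_a\mathbb EF_a^{\omega_t}(0)$ is the expected number of selected arms of reward 0, which is at most $KT$. Substituting these bounds in (7) gives (6). ∎

If $H\le k$, the original and capped learners receive the same feedback and select the same arms. So the original learner has $\mathbb EU\le0.6$.

Since $\ell$ is increasing, $\ell(z)\le Mq(y)$. Then (3) gives $p\ell(z)\le\eta\sqrt{2B/\tau}\le1$. By (1), $\ell(z)=\varphi(z-y)/\varphi(z)\ge Mq(y)/B$. Lemma 3 now yields

$$R_T^\star\gtrsim nTp\,q(y)\asymp J\,q(y)\min\{1/q_J(y),D(y)\}.\qquad∎$$

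## C REGRET OF STEIN-ESAG (Proof of Thm. 2)

If $\lambda=0$ the regret is zero, so assume $\lambda>0$. Write $Y=\lambda r$ and $\bar Y=\min\{1,Y\}$. Call an arm *strong* if $Y\ge1/B$ and *weak* otherwise.

### C.1 Regret of One Round

Let $G=\mathbb E\sum_{i\in\mathcal A_t^+}\bar Y_{i,t}$.

**Lemma 7.** Ranking by a fixed unit vector $v$ with $\gamma=\langle v,u\rangle\ge0$ has one-round regret at most $4B^2(1-\gamma)G+e^{-6L}$. Ranking by the norm satisfies this bound with $\gamma=0$.

*Proof.* Let $\varepsilon_i$ be i.i.d. standard normal. Let $A$ and $A'$ be the top $K$ arms for $Y_i+\varepsilon_i$ and for $\gamma Y_i+\varepsilon_i$. They have the expected rewards of the oracle and of $v$, so the regret is at most $\mathbb E|A\setminus A'|$. The event $\max_i|\varepsilon_i|>B$ contributes at most $2Kn\bar\Phi(B)\le e^{-6L}$.

Fix $i$ and condition on everything except $\varepsilon_i$, with $|\varepsilon_j|\le B$ for $j\ne i$. Let $d$ and $d'$ be the $K$-th largest values, over $j\ne i$, of $Y_j-Y_i+\varepsilon_j$ and of $\gamma(Y_j-Y_i)+\varepsilon_j$. Then $i\in A\setminus A'$ means $d<\varepsilon_i\le d'$. Comparing term by term,

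$$d'\le d+(1-\gamma)Y_i,\qquad d'\le\gamma d+(1-\gamma)B .$$

So $(d,d']\cap[-B,B]$ has length at most $(1-\gamma)\min\{Y_i,2B\}\le2B(1-\gamma)\bar Y_i$. On this interval $\varphi\le2B\bar\Phi(d)$ by (1), and $\bar\Phi(d)$ is the conditional probability that $i\in A$. Summing over $i$ proves the first claim.

Under the norm score, the selection probability of an arm is nondecreasing in its reward. This score thus earns at least as much as uniform selection, which is the case $\gamma=0$. ∎

Setting the other arms' $Y_j$ to zero can only help arm $i$, and it turns selection into a test of level $1/M$. By Neyman–Pearson, for $\gamma\ge0$,

$$\mathbb P(i\in A'\mid Y_i)\le q(\gamma Y_i).\tag{9}$$

Thus $G\le\min\{K,\ n\,\mathbb E[\bar Yq(Y)]\}$.

Consider the grid $1/B,2/B,\dots$, stopped at its first point that is at least $z$. It has at most $B^2$ points. By Lemma 1, weak arms have $q(Y)\le e^2/M$. Strong arms have $q(Y)\le e^2q(y)$, where $y$ is the largest grid point not exceeding $Y$; at the last point this holds because $q(y)\ge1/2$. So there is a grid point $y$ such that

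$$G\lesssim K\mu+G',\qquad \mu=\mathbb E\bar Y,\quad G'=\min\{K,np\,q(y)\},\quad p=\mathbb P(Y\ge y).\tag{10}$$

We fix this $y$ and $p$ for the rest of the proof.

### C.2 Accuracy of the Statistics

**Lemma 8.** Fix $Y\ge0$. Let $x=Yu+\xi$ be conditioned on its score exceeding $b$, and call $x$ *regular* if that event has probability at least $\bar\Phi(B)$. Let $g=g_{v,b}$ for the linear score $\langle v,\cdot\rangle$. For the norm score, let $g(x)=x$ and assume that $x$ is regular. Then $g(x)=\beta u+\zeta$, where:

1. $\beta\ge0$, and $\beta\ge e^{-2}\bar Y$ if $x$ is regular;
2. $\mathbb E\,e^{s\langle w,\zeta\rangle}\le e^{Cs^2B^2}$ for every fixed unit vector $w$ and $0\le s\le c/B$.

*Proof.* For claim 2, it suffices that $\langle w,\zeta\rangle$ be centered with sub-exponential norm at most $CB$ (Vershynin, 2018, Prop. 2.7.1).

*Norm score.* We have $\mathbb E[\xi\mathbf 1\{\|a+\xi\|>b\}]=\nabla_a\mathbb P(\|a+\xi\|>b)$. At $a=Yu$ this is a nonnegative multiple of $u$. Let $\zeta$ be $\xi$ minus its conditional mean, so that $\beta\ge Y$. Regularity bounds the conditional probability of $|\langle w,\xi\rangle|>s$ by $e^{B^2-s^2/2}$, which gives claim 2.

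*Linear score.* The conditioning event is $\langle v,\xi\rangle>d$, where $d=b-Y\langle v,u\rangle$. Write $h=h(x)$, let $\bar h$ be its conditional mean, and set

$$\zeta=h\xi-\nabla h+\bar Y(h-\bar h)u,\qquad\beta=(Y-\bar Y)h+\bar Y\bar h .$$

By Stein's identity, $h\xi-\nabla h$ has unconditional mean zero. It vanishes off the conditioning event, so $\zeta$ is conditionally centered. If $x$ is regular, then $d\le B$, and (1) gives $\bar h\ge\bar\Phi(d+1/B)/\bar\Phi(d)\ge e^{-2}$.

For the tails, note that $0\le h\le1$ and $\|\nabla h\|\le B$, and that the part of $\xi$ orthogonal to $v$ remains Gaussian. Only $h\langle v,\xi\rangle$ needs attention. If $d\le1$, the conditioning event has constant probability and the bound is immediate. If $d>1$, the overshoot $O=\langle v,\xi\rangle-d$ satisfies $\mathbb P(dO>s)\le e^{-s}$. Since $h\le\min\{1,BO\}$, we get $0\le h\langle v,\xi\rangle\le(1+B)dO$. ∎

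**Lemma 9.** With probability at least $1-e^{-2L}$, every selected arm is regular for the score of its round and the level $\Theta_t$, and every statistic at every time satisfies

$$\|\widehat\alpha-Su\|\le\mathrm{rad}(k)\quad\text{for some}\quad S\ge e^{-2}\sum_{\text{regular active arms}}\bar Y .$$

*Proof.* Condition on all $nT$ rewards. There are then at most $nT+1$ distinct reward statistics.

Given the past, the survival function of an arm's score, evaluated at that score, is uniform on $[0,1]$. For a selected arm that is not regular, this uniform variable is below $\bar\Phi(B)$. So such an arm exists with probability at most $nT\bar\Phi(B)\le e^{-7L}$. For these arms we set $\zeta=0$ in the reward statistics.

Fix a statistic and a round, and condition on the past. For a tail statistic, also condition on the active set. For a reward statistic, condition on $\mathcal A_t$ and the rejected arms' evaluations, which determine $\Theta_t$. In both cases the active arms are independent, each with the conditional law in Lemma 8. The mean statistic is the norm case with $b=-\infty$.

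Iterating over rounds gives, at each time, for fixed $w$ and $0\le s\le c/B$,

$$\mathbb E\exp\Big(s\big\langle w,\textstyle\sum\zeta\big\rangle-Cs^2B^2k\Big)\le1 .$$

For each possible count $k'$, take $s=(c/B)\sqrt{J/(k'+J)}$. Markov's inequality yields

$$\mathbb P\Big(k=k',\ \big\langle w,\textstyle\sum\zeta\big\rangle>\mathrm{rad}(k')/2\Big)\le\exp(CJ-cC_0JL).$$

Take a union bound over statistics, times, counts, and $w$ in a $1/2$-net. There are at most $e^{CJL}$ combinations, so a large $C_0$ suffices. The claim follows with $S=\sum\beta$. ∎

On this event, every statistic satisfies

$$Z+1\ge S/\mathrm{rad}(k),\qquad\text{and}\qquad\big\|\widehat\alpha/\|\widehat\alpha\|-u\big\|\le2/Z\ \text{ if }Z>1.\tag{11}$$

In particular, every linear score used by the algorithm has $\|v_t-u\|\le1/B$.

### C.3 Growth of the Significance

**Lemma 10.** Let $1/B\le y\le B$ and $p=\mathbb P(Y\ge y)$. Put $\tilde q=q_J(y)$ for the norm score, and $\tilde q=q(y)$ for a linear score with $\|v-u\|\le1/B$. The number $X$ of strong arms selected in one round satisfies

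$$\mathbb E\min\{K',X\}\ge c\min\{K',np\tilde q\}\qquad\text{for all integers }1\le K'\le K.$$

*Proof.* Choose the level that the score of pure noise exceeds with probability $1/(30M)$. Let $H$ and $H'$ count the strong and weak arms above it. Then $X\ge\min\{H,K-H'\}$.

By Lemma 1, a weak arm exceeds the level with probability at most $1/(4M)$. So, given the rewards, $H'\le K/2$ with probability at least $1/2$, independently of $H$. Hence $\mathbb E\min\{K',X\}\ge\frac14\mathbb E\min\{K',H\}$.

The likelihood ratio is nondecreasing in the score, so dividing the level of the test by 30 divides its power by at most 30. An arm with $Y\ge y$ therefore exceeds the level with probability at least $q_J(y)/30$ under the norm score. Under the linear score the probability is at least $q(y-1/B)/30\ge cq(y)$. Now apply (5). ∎

Let $b$ be $\min\{2y,b_*\}$ rounded down to a multiple of $1/B$, and let $m=\min\{K,np\,q_J(y)\}$. Define three possibly infinite times:

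$$t_1=\frac J{n\mu^2},\qquad t_2=\frac{J\bar\Phi(b)}{np^2\bar\Phi(b-y)^2}+\frac J{np\bar\Phi(b-y)},\qquad t_3=1+\frac Jm .$$

**Lemma 11.** Let $j\in\{1,2,3\}$ and $CLt_j\le t\le T$. With probability at least $1-Ce^{-2L}$, some statistic has $Z+1\gtrsim\sqrt{t/t_j}$ after $t$ rounds.

*Proof.* We work on the event of Lemma 9 and use (11). Each multiplicative Chernoff bound below fails with probability at most $e^{-2L}$.

*Mean statistic ($j=1$).* Here $k=nt\ge J$ and $nt\mu\ge CL$. Hence $\sum\bar Y\ge nt\mu/2$, and $Z+1\gtrsim nt\mu/\sqrt{Jnt}=\sqrt{t/t_1}$.

*Tail statistic ($j=2$).* Use the level $b$ and a net point $v$ with $\|v-u\|\le1/B$. All active arms are regular, because $\langle v,u\rangle\ge0$ and $b\le B$. By Lemma 1 and Chernoff's bound, the numbers of strong and weak active arms satisfy

$$H\ge H_0:=c\,ntp\,\bar\Phi(b-y)\ge LJ,\qquad H'\le Cnt\bar\Phi(b)+CL .$$

Each strong arm has $\bar Y\ge1/B$. Since $H/\sqrt{H+H'+J}$ is increasing in $H$,

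$$Z+1\gtrsim\frac{H_0}{\sqrt{J\,(H_0+nt\bar\Phi(b))}}\asymp\sqrt{t/t_2}.$$

*Reward statistic ($j=3$).* Use $\varrho=1/(B\lambda)$, so that the active arms are the selected strong arms. Let $X_s$ be their number in round $s$, and let $K'=\lceil m\rceil$. Consider the variables $\min\{K',X_s\}/K'$. Replace this variable by 1 in any round that uses a linear score with $\|v_s-u\|>1/B$; there is no such round on our event.

These variables are adapted and lie in $[0,1]$. By Lemma 10, their conditional means are at least $cm/K'$. Since $tm/K'\ge CL$, the Chernoff bound for adapted sequences gives $k\ge cmt\ge J$. Hence $Z+1\gtrsim\sqrt{k/J}\gtrsim\sqrt{t/t_3}$. ∎

### C.4 Summing the Regret

Let $t_*=\min_jt_j$. The score in round $t+1$ depends only on the past. Except with probability $Ce^{-2L}$, it is the norm or a linear score with $\gamma\ge0$. If moreover $t\ge CL^Ct_*$, Lemma 11 and (11) show that it is linear with $1-\gamma\le2/Z^2\lesssim t_*/t$.

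Charge $K$ for the first round and for each exceptional event. Lemma 7 and (10) give

$$R_T\lesssim K+G\sum_{t=1}^T\min\{1,t_*/t\}\lesssim K+(K\mu+G')\min\{T,t_*\}.$$

Using $\min\{T,x\}\le\sqrt{Tx}$, the three times yield

$$K\mu\min\{T,t_1\}\le K\sqrt{JT/n},$$

$$G'\min\{T,t_2\}\le Jq(y)\,\frac{\sqrt{N\bar\Phi(b)}+1}{\bar\Phi(b-y)}\lesssim Jq(y)D(y),$$

$$G't_3\le K+Jq(y)/q_J(y).$$

The middle line uses (1), (2) and $1\le\sqrt Ne^{-b^2/4}$; rounding $b$ changes the exponent in (2) by at most a constant. Taking the smaller of the last two bounds proves Thm. 2. ∎

If the tail statistics or the reward statistics are removed from Alg. 1, the same proof holds with $t_2$ or $t_3$ omitted.

## D CONSEQUENCES

### D.1 Closed Forms (Proof of Thm. 3)

**(a)** Let $y^2\le2L$ and $J\ge L^3$. The spherical bound $\mathbb E_we^{\langle w,x\rangle}\le e^{\|x\|^2/(2J)}$ gives $\bar\ell(x)^L\le e^{s(\|x\|^2-J)}$, where $s=Ly^2/(2J)\le L^2/J\le1/4$. The chi-square moment generating function then gives $\mathbb E\,\bar\ell(\xi)^L\le e^{2Js^2}\le e^{2L}$. By Hölder's inequality,

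$$1/M\le q_J(y)\le e^2M^{-1+1/L}\le e^3/M .$$

Put $z_0=\sqrt{2\ln M}\ge z$. For $0\le y\le z_0$,

$$0\le(z_0-y)^2-(z-y)_+^2\le z_0^2-z^2\le2\ln(2B).$$

So (1) gives $q(y)\asymp e^{-(z_0-y)^2/2}$. Restricting the supremum in $\Gamma$ to $y\le z_0$ loses at most a factor 2. Therefore

$$\Gamma\asymp\max_{0\le y\le z_0}\min\{f_1(y),f_2(y)\},\qquad f_1(y)=Me^{-(z_0-y)^2/2},\quad f_2(y)=D(y)e^{-(z_0-y)^2/2}.$$

The function $f_1$ is increasing. The derivative of $\ln f_2$ is $z_0-\min\{2y,b_*\}$. So $f_2$ peaks at $z_0/2$ with value $\sqrt\tau$, and is nonincreasing afterwards.

- If $\tau\le M^{3/2}$, then $f_1(z_0/2)=M^{3/4}\ge\sqrt\tau$, so $\Gamma\asymp\sqrt\tau$.
- If $M^{3/2}\le\tau\le M^3$, let $y_*=\sqrt{\ln(\tau/M)}$. Then $z_0/2\le y_*\le\min\{z_0,b_*/2\}$ and $D(y_*)=M$. The two functions cross at $y_*$, so $\Gamma\asymp e^{z_0y_*-y_*^2/2}=\Psi$. This is at least $e^{y_*^2/2}=\sqrt{\tau/M}$.
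- If $\tau\ge M^3$, then $\Gamma\le M\le\sqrt{\tau/M}$.

Since $K\sqrt{JT/n}=J\sqrt{\tau/M}$, Thm. 1 and 2 give the claim.

**(b)** Apply the second part of Lemma 2 to $h(x)=\mathbf 1\{\langle u,x\rangle>z\}$. The net bound implies $\mathbb P(\|w-u\|\le1/B)\ge(3B)^{-J}$. With Lemma 1, this gives $q_J(y)\ge e^{-2}(3B)^{-J}q(y)$ for $y\le z$. By monotonicity of $q_J$,

$$\Gamma\le\sup_y q(y)/q_J(y)\le2e^2(3B)^J.\qquad∎$$

### D.2 Reward-Free Learners (Proof of Thm. 4)

**Upper bound.** Remove the reward statistics from Alg. 1. App. C and (3) give

$$R_T\lesssim K+K\sqrt{JT/n}+J\sqrt\tau\lesssim K+\sqrt{KJT}.$$

**Lower bound.** If $z<1$, then $M<7$ and Thm. 1 suffices. Otherwise use the instances of App. B.2 with $y=z/2$ and $p=\eta D(y)/N$. For a reward-free learner, $\mathcal S$ is a function of $\boldsymbol\phi$. Lemmas 4 and 5 then give $\mathbb EU\le0.6$ with no capping. As at the end of App. B.2, Lemma 3 yields

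$$R_T^{\rm rf}\gtrsim Jq(z/2)D(z/2)\gtrsim J\sqrt N\,e^{-z^2/4}\ge J\sqrt\tau=\sqrt{KJT}.$$

**ESAG.** If $M$ is below a universal constant, Thm. 1 suffices. Otherwise take $\lambda=z$ and $\nu=\mathrm{Ber}(p)$ with $p=\min\{1/M,\ B^{-4}N^{-1/2}\}$. By Lemma 10, the oracle earns at least $cnp$ per round. ESAG starts with zero weights and earns $Kp$ in the first round.

After $t\le T$ rounds, its direction $v$ is that of $du+\xi'$. Here $d=z\sum r/\sqrt{nt}$, with the sum over all past arms, and $\xi'$ is standard Gaussian and independent of $d$. We have $\mathbb Ed\le\sqrt J/(2B^3)$. With probability at least $c$, the following three independent events all occur:

$$d\le\sqrt J/B^3,\qquad\langle u,\xi'\rangle\le-1,\qquad\|\xi'-\langle u,\xi'\rangle u\|^2\ge J-1 .$$

On these events $\langle v,u\rangle\le1/B^2$; for $J=1$ it is negative. If it is nonnegative, (9) bounds the next round's expected reward by $np\,q(1/B)\le e^2Kp$. If it is negative, that reward is at most $Kp$.

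The conditional regret of a round is always nonnegative. So for $M$ above a large enough constant, every round costs at least $cnp$ in expectation, and

$$R_T\ge c\,nTp\gtrsim\min\{KT,\sqrt{nJT}\}.\qquad∎$$
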